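# The Approximation Threshold of Bilevel Tariff Optimization with Fixed Demands and a Feasible Pass-Through Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kis, Kovács and Mészáros gave a closed-form optimal tariff for a retailer who serves one sufficiently flexible consumer under a cap on the average price. This paper determines how much of that optimum can be secured in polynomial time when there are many consumers. It is assumed that each consumer has a fixed total demand, and that passing the wholesale prices through with the largest uniform markup allowed by the cap is feasible and profitable. The answer depends on a parameter $\rho$, which is the peak-to-average ratio of the resulting load in the basic case. For every rational $\rho>1$, the approximation threshold is exactly $1+W((\rho-1)/e)$, where $W$ is the Lambert function. One linear program and a line search approach this ratio, and any smaller constant ratio is NP-hard, in both the optimistic and the pessimistic variant. The lower bound holds even if each consumer, taken alone, satisfies all the hypotheses of the closed form. The best additive error, and the smallest relaxation of the price limits that allows the optimum to be matched, are determined as well. If the pass-through tariff may be infeasible, then a single consumer already makes the problem NP-hard to approximate within $2^T$, where $T$ is the number of periods.

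**Keywords:** demand response; bilevel optimization; pessimistic case; approximation algorithm; hardness of approximation

## 1. Introduction

In a basic model of demand response, a retailer announces a price for each period, and the consumers then schedule their loads. A cap on the average price protects the consumers. If a consumer has several optimal schedules, the optimistic variant lets the retailer choose among them, and the pessimistic variant assumes the worst choice.

Kis, Kovács and Mészáros [1] solved this model in closed form for one consumer, under regularity and non-degeneracy conditions. For several consumers the problem is NP-hard [2], and they used a mixed-integer program, which often reached its time limit on their largest instances. They called for more efficient algorithms. This paper asks what such algorithms can guarantee.

**Main results.** Suppose that total demands are fixed, and that the *pass-through tariff* is feasible and has a positive markup. This tariff adds to the wholesale prices the largest uniform markup allowed by the cap. Let $p_0$ be its profit. The *peak ratio* measures how much more the retailer could earn if the consumers kept their pass-through schedules. When no sale below cost is allowed, it is at most the peak-to-average ratio of those schedules. For instances with peak ratio at most a rational $\rho>1$, the following results hold in both variants.

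- The approximation threshold is the root $\alpha(\rho)>1$ of $(\alpha-1)e^{\alpha}=\rho-1$, that is, $\alpha(\rho)=1+W((\rho-1)/e)$. Every larger ratio is achievable in polynomial time, and every smaller constant ratio is NP-hard.
- In the same sense, the threshold for the additive error is $p_0(\rho-1)/e$.
- The threshold for the increase of the price limits that lets an algorithm match the original optimum is $(\rho-1)/e$ times the markup.

One algorithm gives all three guarantees. Its linear program returns the closed-form tariff of [1] when that formula applies, and the algorithm is then exact for the optimistic variant. The lower bounds hold even if the formula applies to each consumer separately. Finally, it is shown that without the assumption on the pass-through tariff, the single-consumer problem is NP-hard to approximate within $2^T$.

**Structure of the paper.** Section 2 reviews related work, Section 3 defines the problem, and Section 4 collects three lemmas. Section 5 treats one consumer. The algorithm, the lower bound and the thresholds are in Sections 6.1, 6.2 and 6.3. Section 7 gives a numerical example, and Section 8 concludes.

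## 2. Literature Review

Bilevel models of retail tariffs are usually solved by single-level reformulations or by heuristics; see [1,3] and, for a recent extension, [4]. The closest results to the present ones are the NP-hardness theorem of Kovács [2] for multiple consumers and the single-consumer formula of [1]. No approximation guarantee, quantitative inapproximability bound, or single-consumer hardness result appears to have been published for this model.

More is known about pricing without a cap on the average price. Guruswami et al. [5] gave a logarithmic approximation and proved APX-hardness for unit-demand envy-free pricing. Stronger lower bounds, under various complexity assumptions, are due to Briest [6] and to Chalermsook et al. [7], among others. Jacquet et al. [8] carried APX-hardness over to a regularized model of electricity contracts. In these problems a customer may leave and pay nothing. Here every consumer must buy, and raising one price uses up room under the cap that is then unavailable for the others. This trade-off determines the constant $\alpha(\rho)$.

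Several techniques are borrowed. Bounding the leader's profit by the followers' loss of surplus is standard in toll setting [9]. Recovering that loss by scaling a price vector is the idea of Chawla, Teng and Tzamos [10] (Lemma 3.1). A small proportional discount is a known way of resolving ties in the seller's favor, usually attributed to Nisan; see [11]. Customer classes with geometrically spaced values appear in [6]. Lemma 3 below is a multi-class form of the hardness of learning monomials, due to Feldman et al. [12], and its proof adapts the test of [13].

## 3. Problem Definition

Write $[T]=\{1,\dots,T\}$, let $\mathbf 1$ be the all-ones vector, and let $\bar y$ be the average of the coordinates of $y\in\mathbb R^T$. All data are rational. The leader buys at wholesale prices $c$ and chooses a tariff from

$$P=\{q\in\mathbb R^T:\ \bar q\le Q,\ \ q^l\le q\le q^u\}.$$

The model of [1] allows each total demand to range over an interval. This paper treats loads that can be shifted but not curtailed, as in the numerical example of [1].

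**Assumption 1.** *Each follower $i\in[m]$ has a fixed total demand $D_i>0$.*

Follower $i$ therefore solves the continuous knapsack problem

$$\max\Big\{(u_i-q)\cdot x_i:\ \sum_{t=1}^T x_{it}=D_i,\ \ x_i^l\le x_i\le x_i^u\Big\},\tag{1}$$

where $x_i^l\ge0$. The problem is assumed to be feasible. The number $u_{it}-q_t$ is the *net utility* of period $t$. Let $\Omega(q)$ be the set of optimal joint responses, and put $D=\sum_iD_i$. The aggregate load of a response $x$ is denoted by the corresponding capital letter, $X=\sum_i x_i$.

The leader's profit is $p(q,x)=(q-c)\cdot X$. Define

$$F_o(q)=\max_{x\in\Omega(q)}p(q,x),\qquad F_p(q)=\min_{x\in\Omega(q)}p(q,x).$$

Both can be evaluated by sorting the periods [1]. Their suprema over $P$ are denoted by $\mathrm{OPT}_o$ and $\mathrm{OPT}_p$, so $\mathrm{OPT}_p\le\mathrm{OPT}_o$. An algorithm has *ratio* $r$ if its tariff earns at least $1/r$ times the optimum of the variant considered.

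**Assumption 2.** *The markup $\mu=Q-\bar c$ is positive, and the pass-through tariff $q^0=c+\mu\mathbf 1$ belongs to $P$.*

Put $p_0=\mu D$. Every feasible schedule satisfies

$$p(q,x)=p_0+(q-q^0)\cdot X.\tag{2}$$

In particular, $q^0$ earns $p_0$ whatever the response.

**Definition 1.** *The peak ratio of an instance is*

$$\min_{x^0\in\Omega(q^0)}\ \max_{q\in P}\ \frac{p(q,x^0)}{p_0}.$$

*The class $\mathcal I(\rho)$ consists of the instances that satisfy Assumptions 1 and 2 and have peak ratio at most $\rho$.*

If $q^l\ge c$, then the margins $q_t-c_t$ are nonnegative and sum to at most $T\mu$. Hence

$$\max_{q\in P}\frac{p(q,x^0)}{p_0}\le\frac{\max_tX_t^0}{D/T}\le T.\tag{3}$$

The middle term is the peak-to-average ratio of $X^0$. The first inequality is an equality in the basic case where $q^l=c$ and the upper price bounds are redundant.

Following [1], period $t$ is *regular* for follower $i$ if $x^l_{it}<D_i/T<x^u_{it}$. Theorems 1 and 2 of [1] concern one follower, with $q^l=0$ and redundant upper price bounds. If all periods are regular and the *non-degeneracy condition*

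$$Q-\bar u+\min_tu_t>0\tag{4}$$

holds, then $q^\star=u+(Q-\bar u)\mathbf 1$ is optimal for the optimistic variant.

## 4. Preliminaries

### 4.1. The Followers' Surplus

Let $V(q)$ be the sum over all followers of the optimal values of (1).

**Lemma 1.** *If $x\in\Omega(q)$ and $x'\in\Omega(q')$, then*

$$(q-q')\cdot X\ \le\ V(q')-V(q)\ \le\ (q-q')\cdot X'.$$

**Proof.** The response $x$ is feasible under $q'$, where its surplus is $V(q)+(q-q')\cdot X$. This gives the first inequality. Exchanging the two tariffs gives the second. □

### 4.2. The Threshold Function

For $\rho>1$, define $\Phi_\rho(1)=1$ and

$$\Phi_\rho(\beta)=\beta+(\beta-1)\ln\frac{\rho-1}{\beta-1},\qquad 1<\beta\le\rho .$$

**Lemma 2.** *On $[1,\rho]$, the maximum of $\Phi_\rho(\beta)/\beta$ is $\alpha(\rho)$, and the maximum of $\Phi_\rho(\beta)-\beta$ is $(\rho-1)/e$. Both are attained in $(1,\rho)$.*

**Proof.** The derivative $\Phi_\rho'(\beta)=\ln\frac{\rho-1}{\beta-1}$ is decreasing, so $\Phi_\rho$ is concave. For $\alpha=\alpha(\rho)\in(1,\rho)$, one has $\Phi'_\rho(\alpha)=\alpha$ and $\Phi_\rho(\alpha)=\alpha^2$. The tangent at $\alpha$ is therefore the line $\beta\mapsto\alpha\beta$, which proves the first claim. The derivative equals 1 at $\beta=1+(\rho-1)/e$, which proves the second. □

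### 4.3. A Hard Hitting Problem

A Label Cover instance consists of a bipartite multigraph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\sigma$ of the vertices satisfies the edge $e=(\ell,w)$ if $\pi_e(\sigma(\ell))=\sigma(w)$. The following result is standard [14,15]. For every $\nu>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances with a labeling that satisfies all edges from instances in which no labeling satisfies more than a fraction $\nu$ of them.

**Lemma 3.** *Fix an integer $k\ge1$ and $\eta>0$. Given a finite set $G$ and explicitly listed rational distributions $\mathcal S_1,\dots,\mathcal S_k$ on its subsets, it is NP-hard to distinguish the following cases.*

- *(Yes) There are disjoint sets $A_1,\dots,A_k\subseteq G$ such that, for every $j$, a set $S\sim\mathcal S_j$ meets $A_j$ and no other $A_h$ with probability at least $1-\eta$.*
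- *(No) For every $A\subseteq G$, the $k$ numbers $\Pr_{S\sim\mathcal S_j}(S\cap A=\emptyset)$ differ from each other by at most $\eta$.*

**Proof.** Take an integer $M\ge\max\{k,3/\eta,2\}$, put $d=M^3$, and start from Label Cover with $\nu=M^{-19}$. Let $L$ be the set of left vertices, and put $G=L\times\Sigma\times[k]$.

To sample from $\mathcal S_j$, choose a right vertex $w$ with probability proportional to its degree. Then choose $d$ independent uniform edges $e_r=(\ell_r,w)$ at $w$. For $r\in[d]$, $b\in\Sigma$ and $h\in[k]$, put

$$K(r,b,h)=\{(\ell_r,b',h):\ \pi_{e_r}(b')=b\}.$$

The set $S$ is the union of the blocks selected by the following independent coins.

1. For each $r$ and $b$, select $K(r,b,j)$ with probability $M^{-2}$.
2. For each $b$ and each $h\ne j$, select $\bigcup_rK(r,b,h)$ with probability $M^{-2}$.
3. For each $r$, $b'$ and $h$, select $\{(\ell_r,b',h)\}$ with probability $M^{-5}$.

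Since $d$ and the number of coins are constants, the distributions can be listed in polynomial time.

Suppose first that $\sigma$ satisfies all edges. Put $A_h=\{(\ell,\sigma(\ell),h):\ell\in L\}$. Each of the $d$ blocks $K(r,\sigma(w),j)$ meets $A_j$. Thus $S$ misses $A_j$ with probability at most $(1-M^{-2})^d\le1/M$. For $h\ne j$, the set $A_h$ is met by only one block of type 2 and $d$ blocks of type 3. Hence $S$ meets some such $A_h$ with probability at most $k(M^{-2}+dM^{-5})\le2/M$. This gives the Yes case.

Suppose now that no labeling satisfies more than a fraction $\nu$ of the edges, and fix $A\subseteq G$. Define the lists

$$\Lambda(\ell)=\{b':\ (\ell,b',h)\in A\text{ for some }h\}.$$

Call $\ell$ *light* if $|\Lambda(\ell)|\le M^6$. Say that two indices $r\ne r'$ *collide* if $\ell_r$ and $\ell_{r'}$ are light and the sets $\pi_{e_r}(\Lambda(\ell_r))$ and $\pi_{e_{r'}}(\Lambda(\ell_{r'}))$ intersect. Let $\chi$ be the probability that 1 and 2 collide.

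Consider the following random labeling. Each left vertex takes a uniform label from its list. Independently, each right vertex chooses a uniform incident edge and a uniform label from the list at its other end, and takes the projection of that label. Empty lists are handled arbitrarily. A uniform edge is then satisfied with probability at least $\chi M^{-12}$. Consequently $\chi\le M^{-7}$, and some pair collides with probability at most $d^2\chi\le1/M$.

Condition on a choice of $w,e_1,\dots,e_d$ with no collision. There are two cases.

- If some $\ell_r$ is not light, then more than $M^6$ blocks of type 3 meet $A$. For every $j$, the probability of missing $A$ is at most $(1-M^{-5})^{M^6}\le1/M$.
- If all $\ell_r$ are light, then for each pair $(b,h)$ at most one $K(r,b,h)$ meets $A$. The number of coins of types 1 and 2 whose block meets $A$ is therefore the number of pairs $(b,h)$ for which $\bigcup_rK(r,b,h)$ meets $A$. This number and the coins of type 3 do not depend on $j$. Neither, then, does the probability of missing $A$.

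The unconditional probabilities thus differ by at most $2/M\le\eta$. □

## 5. The Special Case with One Consumer

Assumption 2 is not imposed in this section. The next theorem shows that this assumption cannot be omitted from the guarantees of Section 6. It also shows that, unless P = NP, condition (4) cannot be omitted from the polynomial-time result of [1].

**Theorem 1.** *Both variants are NP-hard to approximate within $2^T$ on instances with one consumer and a fixed demand, in which all periods are regular, $q^l\ge c\ge0$, and the upper price bounds are redundant.*

**Proof.** The reduction is from Partition [16]. Given positive integers $w_1,\dots,w_n$ with sum $2b$, this problem asks for a subset with sum $b$.

It may be assumed that $\max_tw_t\le2\min_tw_t$. To arrange this, append as many zeros as there are numbers, and add the original total to every entry. An equal split of the new list must have two sides of equal cardinality, so the answer is unchanged.

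Use the periods $0,1,\dots,n$, so that $T=n+1$. Put $D=2b+1$ and $C=2^{T+1}D^2$, and set

$$q^l=C\mathbf 1,\qquad q^u=(C+D)\mathbf 1,\qquad Q=C+D/T,\qquad x^l=0.$$

Period 0 has $c_0=u_0=0$ and $x^u_0=D$. Each period $t\ge1$ has $c_t=C$ and $u_t=x^u_t=2w_t$. All periods are regular, since $2w_tT\ge2b+2w_t>D$.

Write $q=C\mathbf 1+y$. Feasibility means that $y\ge0$ and $\sum_ty_t\le D$. The profit is $Cx_0+y\cdot x$, where $0\le y\cdot x\le D^2$.

Suppose that $S\subseteq[n]$ has weight $b$. Set $y_t=2w_t+1/n$ for $t\in[n]\setminus S$, and $y_t=0$ otherwise. This tariff is feasible. Its unique response fills the periods of $S$ and places the last unit in period 0. Hence $\mathrm{OPT}_p\ge C$.

Conversely, suppose that an optimal response to a feasible tariff has $x_0>0$. Let $S$ be the set of periods with higher net utility than period 0. All of them are full, so $2\sum_{t\in S}w_t<D$. Every $t\in[n]\setminus S$ has $y_t\ge2w_t+y_0$, so $2\sum_{t\in[n]\setminus S}w_t\le D$. By integrality, both parts have weight at most $b$, and they form an equal split.

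If there is no equal split, it follows that $\mathrm{OPT}_o\le D^2=C/2^{T+1}$. □

Subtracting $C$ from all prices puts these instances in the normal form $q^l=0$ of [1]. The only hypothesis of the closed form that they violate is (4).

## 6. The General Case with Multiple Consumers

### 6.1. An Approximation Algorithm

By linear programming duality, minimizing $V$ over $P$ is the linear program

$$\begin{aligned}\min\ &\sum_{i}\Big(D_i\lambda_i+\sum_t\big(x^u_{it}\xi^+_{it}-x^l_{it}\xi^-_{it}\big)\Big)\\ \text{s.t. }\ &\lambda_i+\xi^+_{it}-\xi^-_{it}=u_{it}-q_t\quad(i\in[m],\ t\in[T]),\\ &\xi^+,\xi^-\ge0,\qquad q\in P.\end{aligned}\tag{5}$$

The algorithm searches the segment between the pass-through tariff and a solution of (5). It takes a rational parameter $\delta\in(0,1)$, and it does not need to know the peak ratio.

**Algorithm 1.** SURPLUS LINE SEARCH

1. Compute an optimal tariff $\hat q$ of (5). Put $g=\hat q-q^0$ and $q(s)=q^0+sg$.
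2. Let $B$ contain 0, 1, and every $s\in(0,1)$ at which two non-identical functions $u_{it}-q_t(s)$ and $u_{it'}-q_{t'}(s)$ of the same follower are equal.
3. Choose $s^*\in B$ maximizing $F_o(q(s))$.
4. Output $q^{\mathrm{opt}}=q(s^*)$ for the optimistic variant, and $q^{\mathrm{pes}}=q((1-\delta)s^*)$ for the pessimistic variant.

Since $|B|\le2+mT^2$, the running time is polynomial. Under Assumption 2, both outputs are feasible by the convexity of $P$.

**Theorem 2.** *Consider an instance in $\mathcal I(\rho)$, where $\rho>1$, and put $\beta=F_o(q^{\mathrm{opt}})/p_0$. Then $1\le\beta\le\rho$, and*

$$\mathrm{OPT}_o\le\Phi_\rho(\beta)\,p_0,\qquad F_p(q^{\mathrm{pes}})\ge(1-\delta)\beta p_0 .$$

**Proof.** Apply (2), and Lemma 1 with $q'=q^0$. For every $q\in P$, this gives

$$F_o(q)\le p_0+V(q^0)-V(q)\le p_0+V(q^0)-V(\hat q).\tag{6}$$

Lemma 1 also shows that

$$g\cdot X\le g\cdot X'\quad\text{if } s'<s,\ x\in\Omega(q(s)),\ x'\in\Omega(q(s')).\tag{7}$$

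Let $x^0$ attain the minimum in Definition 1. By (7) and (2), every response to $q(s)$ with $s>0$ satisfies

$$g\cdot X\le g\cdot X^0=p(\hat q,x^0)-p_0\le(\rho-1)p_0.\tag{8}$$

Hence $\beta\le\rho$. Since $0\in B$, also $\beta\ge1$.

Let $s_1<s_2$ be consecutive points of $B$. On $(s_1,s_2)$, each follower's ranking of the periods is constant, including ties. One response $x$ is therefore optimal on the whole open interval, and by continuity at its endpoints too. Thus $V(q(s))$ has slope $-g\cdot X$ on the interval. By the choice of $s^*$,

$$p_0+s_2\,g\cdot X\le F_o(q(s_2))\le\beta p_0.$$

It follows that $g\cdot X\le(\beta-1)p_0/s$ for all $s\in(s_1,s_2)$. Combining this with (8) and summing over the intervals yields

$$V(q^0)-V(\hat q)\le p_0\int_0^1\min\Big\{\rho-1,\frac{\beta-1}{s}\Big\}\,ds=p_0\big(\Phi_\rho(\beta)-1\big).$$

Together with (6), this proves the bound on $\mathrm{OPT}_o$.

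The last claim is immediate if $s^*=0$. Otherwise, let $x$ attain $F_o(q^{\mathrm{opt}})$, and let $x'$ be any response to $q^{\mathrm{pes}}$. By (2) and (7),

$$p(q^{\mathrm{pes}},x')\ge p_0+(1-\delta)s^*g\cdot X=p_0+(1-\delta)(\beta-1)p_0\ge(1-\delta)\beta p_0.\qquad\square$$

The next proposition shows that (5) extends the closed form of [1].

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $m=1$, all periods are regular, and $q^\star=u+(Q-\bar u)\mathbf 1\in P$. Then $\hat q=q^\star$ and $F_o(q^{\mathrm{opt}})=\mathrm{OPT}_o$.*

**Proof.** The flat schedule is feasible, so $V(q)\ge D(\bar u-\bar q)\ge D(\bar u-Q)$ on $P$. Equality holds exactly when $\bar q=Q$ and the flat schedule is optimal. By regularity, the latter means that $u-q$ is constant. Thus $q^\star$ is the unique minimizer of $V$ on $P$.

Every feasible schedule is optimal under $q^\star$, including any $x^0\in\Omega(q^0)$. Hence $(q^\star-q^0)\cdot X^0=V(q^0)-V(q^\star)$, and $q^\star=q(1)$ attains the upper bound (6). □

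### 6.2. A Matching Lower Bound

The curve $\Phi_\rho$ of Theorem 2 cannot be improved at any point by a polynomial-time algorithm, unless P = NP.

**Theorem 3.** *Fix rationals $1<\beta<\rho$ and $\zeta>0$. It is NP-hard to distinguish the following cases.*

- *(Yes) $\mathrm{OPT}_p\ge(1-\zeta)\Phi_\rho(\beta)$.*
- *(No) For every $\kappa\ge0$, every $q\ge0$ with $\bar q\le1+\kappa$ satisfies $F_o(q)\le(1+\zeta)(\beta+\kappa)$.*

*This holds for instances in $\mathcal I(\rho)$ with $c=q^l=0$, $Q=D=p_0=1$, and redundant upper price bounds. Moreover, the response to $q^0$ is unique and has peak-to-average ratio $\rho$, all periods are regular for every consumer, and every consumer satisfies (4).*

In the construction, consumers differ in how much they will pay to stay in a peak period. Their distribution is chosen so that a higher peak price gains almost the same amount as it costs in room under the cap, up to a constant. Doing better requires charging different classes different prices, and Lemma 3 makes this hard.

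**Proof.** Choose a rational $\varepsilon\in(0,1]$ such that $\theta=1+\varepsilon$ satisfies $\theta^4\le1+\zeta$. Put $a=\beta-1$.

*Step 1: the consumer classes.* Define

$$\tau(y)=\frac1\rho+\frac ay,\qquad v_1=\frac{a\rho}{\rho-1},\qquad v_j=\theta^{j-1}v_1.$$

Then $v_1<\rho$ and $\tau(v_1)=1$. Let $k$ be the largest index with $v_k\le\rho$. Since $\tau$ is positive and decreasing, there is a random variable $J\in[k]$ with $\Pr(J\ge j)=\tau(v_j)$ for all $j\in[k]$. As $v_{k+1}>\rho$, it satisfies

$$\theta\,\mathbb E[v_J]=v_1+\sum_{j=1}^k(v_{j+1}-v_j)\tau(v_j)\ \ge\ v_1+\int_{v_1}^{\rho}\tau(y)\,dy=\Phi_\rho(\beta).\tag{9}$$

*Step 2: the instance.* Put $\eta=\varepsilon/(4k)$ and $\gamma=\varepsilon\min\{1,v_1\}$. Take an instance $(G,\mathcal S_1,\dots,\mathcal S_k)$ of Lemma 3 with these $k$ and $\eta$. Let $N$ be the least integer above $(|G|+1)/\eta$ for which $T=\rho N$ is an integer. Designate $N$ of the $T$ periods as *peak periods*, and identify $G$ with a subset of them. Set $c=q^l=0$, $Q=1$ and $q^u=T\mathbf 1$.

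Draw $J$, then $S\sim\mathcal S_J$, and independently a uniform peak period $f$. Each outcome $(J,S,f)$ of positive probability becomes a consumer $i$, whose demand $D_i$ is that probability. Set $x^l_{it}=0$ and $x^u_{it}=D_i$ for all $t$, and

$$u_{it}=\begin{cases}\theta v_J+\gamma&\text{if }t=f,\\ \theta v_J&\text{if }t\in S\setminus\{f\},\\ 0&\text{otherwise.}\end{cases}$$

The instance has polynomial size. Each consumer uses only periods of maximum net utility. The profit is the expected unit price paid by a random consumer.

Here $q^0=\mathbf 1$, and under this tariff each consumer uses only $f$. The aggregate load is $1/N$ in each peak period and zero elsewhere. Its peak-to-average ratio is $T/N=\rho$, so the instance belongs to $\mathcal I(\rho)$ by (3).

All periods are regular. Every utility satisfies

$$0\le u_{it}\le\theta^2v_J\le4\rho,\tag{10}$$

and each consumer has at most $|G|+1$ nonzero utilities. Thus $\bar u_i\le4(|G|+1)/N<4\eta\le1$, which gives (4).

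*Step 3: the Yes case.* Charge $v_j$ on $A_j$, charge $\rho$ in the remaining peak periods, and charge 0 elsewhere. The average price is at most $N\rho/T=1$, so this tariff is feasible.

Conditionally on any value of $J$, the following event has probability at least $1-2\eta$: the set $S$ meets $A_J$ and no other $A_h$, and $f\notin G$. Such a consumer has a period of positive net utility. It therefore uses only periods of $S\cup\{f\}$, where each price is $v_J$ or $\rho\ge v_J$. All other consumers pay a nonnegative amount. Using (9) and $1-2\eta\ge1-\varepsilon/2\ge1/\theta$, one obtains

$$\mathrm{OPT}_p\ge(1-2\eta)\,\mathbb E[v_J]\ge\Phi_\rho(\beta)/\theta^2\ge(1-\zeta)\Phi_\rho(\beta).$$

*Step 4: the No case.* Fix $q\ge0$ with $\bar q\le1+\kappa$. Put

$$z=\min_{t\in[T]}q_t,\qquad Z=\min_{t\in S\cup\{f\}}q_t-z.$$

Since $0\le Z\le q_f-z$ and $f$ is uniform among the peak periods,

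$$\mathbb E[Z]\le\frac1N\sum_{t=1}^T(q_t-z)=\rho(\bar q-z).\tag{11}$$

Suppose that a consumer uses period $t$. Comparison with a period of price $z$ gives $q_t-z\le u_{it}$. If $t\notin S\cup\{f\}$, then $q_t=z$. Otherwise $Z\le q_t-z\le\theta^2v_J$ by (10). In that case, comparison with the cheapest period of $S\cup\{f\}$ also gives $q_t\le z+Z+\gamma$.

Define $Y=Z$ if $Z\le\theta^2v_J$, and $Y=0$ otherwise. It follows that

$$F_o(q)\le z+\gamma+\mathbb E[Y].\tag{12}$$

Next, $Z$ is almost independent of $J$. For any $y$, let $A=\{t:q_t-z\le y\}$. Then

$$\Pr(Z>y\mid J=j)=\Pr(f\notin A)\cdot\Pr_{S\sim\mathcal S_j}(S\cap A=\emptyset).$$

By the No case of Lemma 3, these numbers differ by at most $\eta$ as $j$ varies. For every interval $I=(y,y']$ and every $j\in[k]$, it follows that

$$\Pr(Z\in I\mid J\ge j)\le\Pr(Z\in I)+2\eta.\tag{13}$$

Put $I_1=[0,\theta^2v_1]$, and $I_j=(\theta^2v_{j-1},\theta^2v_j]$ for $2\le j\le k$. If $Z$ lies in none of these intervals, then $Y=0$. Below, $\mathbb E[\,\cdot\,;\mathcal A]$ denotes the expectation restricted to an event $\mathcal A$.

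If $Z\in I_1$, then $Z(1-1/\rho)\le\theta^2a$, and so $Y\le\theta^2(Z/\rho+a)$.

If $Z\in I_j$ with $j\ge2$, then $Y=0$ unless $J\ge j$. By (13),

$$\begin{aligned}\mathbb E[Y;Z\in I_j]&\le\theta^2v_j\,\tau(v_j)\big(\Pr(Z\in I_j)+2\eta\big)\\ &\le\theta^2\Big(\mathbb E\big[Z/\rho+a;\,Z\in I_j\big]+2\eta\beta\Big).\end{aligned}$$

The second line uses $v_j\tau(v_j)=v_j/\rho+a\le\beta$ and the fact that $v_j\le Z$ on $I_j$. Summing over $j$, and using (11) and $2k\eta\le\varepsilon$, gives

$$\mathbb E[Y]\le\theta^2(\bar q-z+a+\varepsilon\beta).$$

Substitute this into (12). Since $z\ge0$, $\gamma\le\varepsilon$ and $\beta+\kappa\ge1$,

$$F_o(q)\le\varepsilon+\theta^2(\beta+\kappa+\varepsilon\beta)\le\varepsilon+\theta^3(\beta+\kappa)\le\theta^4(\beta+\kappa).$$

This is at most $(1+\zeta)(\beta+\kappa)$, as required. □

### 6.3. The Thresholds

**Theorem 4.** *Fix a rational $\rho>1$, and consider either variant on $\mathcal I(\rho)$. Let $r\ge1$ and $\kappa\ge0$ be rational constants.*

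1. *Ratio $r$ is achievable in polynomial time if $r>\alpha(\rho)$, and is NP-hard to achieve if $r<\alpha(\rho)$.*
2. *Additive error $\kappa p_0$ is achievable in polynomial time if $\kappa>(\rho-1)/e$, and is NP-hard to achieve if $\kappa<(\rho-1)/e$.*
3. *Suppose that an algorithm may exceed $Q$ and each $q^u_t$ by $\kappa\mu$. Earning at least the optimum of the original instance is possible in polynomial time if $\kappa>(\rho-1)/e$, and is NP-hard if $\kappa<(\rho-1)/e$.*

*The positive results hold even when the pessimistic profit of the output is compared with $\mathrm{OPT}_o$. The negative results hold even when its optimistic profit is compared with $\mathrm{OPT}_p$.*

**Proof.** Theorem 2 and Lemma 2 give

$$F_p(q^{\mathrm{pes}})\ge\frac{1-\delta}{\alpha(\rho)}\,\mathrm{OPT}_o,\qquad F_p(q^{\mathrm{pes}})\ge\mathrm{OPT}_o-\Big(\frac{\rho-1}{e}+\delta\rho\Big)p_0.$$

A sufficiently small $\delta$ proves the positive parts of 1 and 2. For 3, output $q^{\mathrm{pes}}+\kappa\mu\mathbf 1$. By Assumption 1, this shift leaves the responses unchanged and adds $\kappa p_0$ to the profit.

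Now let $r<\alpha(\rho)$. By Lemma 2 and continuity, there are rationals $\beta\in(1,\rho)$ and $\zeta>0$ with

$$(1-\zeta)\Phi_\rho(\beta)>r(1+\zeta)\beta.$$

Run an algorithm of ratio $r$ on the instances of Theorem 3, and evaluate $F_o$ at its output. The value exceeds $(1+\zeta)\beta$ exactly in the Yes case, so the two cases are distinguished.

If $\kappa<(\rho-1)/e$, choose $\beta$ and $\zeta$ instead so that

$$(1-\zeta)\Phi_\rho(\beta)>(1+\zeta)(\beta+\kappa).$$

In the Yes case, an algorithm as in 2 earns more than $(1+\zeta)\beta$, and an algorithm as in 3 earns more than $(1+\zeta)(\beta+\kappa)$. Theorem 3 excludes both outcomes in the No case. □

## 7. Numerical Example

Let $T=2$, $c=q^l=0$, $Q=1$ and $q^u=(2,2)$. Two consumers have demands $1/4$ and $3/4$, and utilities $(1,0)$ and $(2,0)$, respectively. Each may place its whole demand in either period. The pass-through tariff $(1,1)$ earns $p_0=1$, and the peak ratio is 2.

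The linear program returns $\hat q=(2,0)$, so $q(s)=(1+s,1-s)$ and $B=\{0,1/2,1\}$. The optimistic profits at these three points are $1$, $3/2$ and $3/2$. Take $s^*=1/2$. At this tariff the first consumer is indifferent, and an unfavorable response would reduce the profit to $5/4$. The tariff $q^{\mathrm{pes}}$ removes the tie and earns $3/2-\delta/2$. The bound (6) certifies that no tariff earns more than $7/4$, which is below $\Phi_2(3/2)\approx1.85$.

Table 1 lists some values of the threshold. The pass-through tariff alone guarantees the ratio $\rho$.

**Table 1.** The approximation threshold, rounded to two decimals.

| $\rho$ | 1.25 | 1.5 | 2 | 3 | 5 | 24 |
|---|---|---|---|---|---|---|
| $\alpha(\rho)$ | 1.08 | 1.16 | 1.28 | 1.46 | 1.72 | 2.64 |
| $1/\alpha(\rho)$ | 0.92 | 0.86 | 0.78 | 0.68 | 0.58 | 0.38 |

## 8. Conclusions and Managerial Implications

With fixed demands and a feasible pass-through tariff of positive markup, the closed form of [1] extends to a linear program for any number of consumers. Followed by a line search, this program gives the best worst-case guarantee in terms of the peak ratio, unless P = NP. The threshold is the same in the optimistic and the pessimistic variant. If the pass-through tariff may be infeasible, even one consumer makes approximation within $2^T$ NP-hard.

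### 8.1. Managerial Implications

Under Assumptions 1 and 2, the guarantee depends on the shape of the load, and not on the number of consumers. Suppose that no sale below cost is allowed, and that the peak under the pass-through tariff is at most twice the average load. The retailer can then secure 78% of the optimistic optimum, however the consumers break ties. The bound (6) also gives a certificate for each instance, which may be stronger than the worst-case guarantee.

### 8.2. Directions for Future Research

The lower bound of Theorem 3 lets both $m$ and $T$ grow, and the preferred periods of a consumer need not be consecutive. It therefore does not rule out better guarantees for a fixed horizon or for interval-shaped preferences. The threshold for partly curtailable loads is also not determined here.
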